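\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark*}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\one}{\mathbf{1}}

\title[A Berry--Esseen bound with degenerating covariances]{A Berry--Esseen Bound for Vector-valued Martingales with Third Moments and Degenerating Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the conditional Kolmogorov distance, given an initial $\sigma$-field $\F_0$, between a sum of $n$ martingale differences in $\R^d$ and its Gaussian analog. Suppose that the conditional covariance matrices are $\F_0$-measurable, with diagonal entries at least one and eigenvalues at least $\lambda^2\in[0,1]$, and that the maximum norms of the differences have uniformly bounded third moments given $\F_0$. Then the distance is at most of order
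\[
[\ln(ed)]^{5/3}\bigl(n^{-1/4}+\min\{n^{-1/6},\lambda^{-1}n^{-1/3}\}\bigr),
\]
and for $d\ge2$ the dependence on $n$ and $\lambda$ cannot be improved. Earlier bounds give $\lambda^{-1}n^{-1/4}$ or $n^{-1/8}$ in this setting. Under the same variance and moment conditions, the rate $n^{-1/4}$ also holds for singular matrices whose $2\times2$ principal submatrices are uniformly non-singular. Random conditional covariances are covered by an additional term.

\medskip
\noindent\textsc{Keywords.} Berry--Esseen bound; Gaussian approximation; Singular covariance; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Consider random vectors $X_1,\dots,X_n$ in $\R^d$ and a filtration $\F_0\subset\dots\subset\F_n$, where $\F_0$ may be non-trivial. We assume that $X_i$ is $\F_i$-measurable, $\E[X_i\mid\F_{i-1}]=0$, and $\E[\|X_i\|_\infty^3\mid\F_0]<\infty$ a.s. For both vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute value of an entry. Put
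\[
S=\sum_{i=1}^nX_i,\qquad Q_i=\E[X_iX_i^\top\mid\F_{i-1}],\qquad L=\ln(ed).
\]
We compare $S$ with a vector $T$ that is $N(0,V)$ given $\F_0$, using the conditional Kolmogorov distance
\[
\dK(S,T\mid\F_0)=\sup_{r\in\mathbb{Q}^d}\bigl|\PP(S\le r\mid\F_0)-\PP(T\le r\mid\F_0)\bigr|.
\]
Inequalities between vectors are coordinatewise, and $\F_0$ is dropped from the notation when it is trivial.

Kojevnikov and Song \cite{KS} bounded this distance when $V=\sum_i\Sigma_i$ and the matrices $\Sigma_i=\E[X_iX_i^\top\mid\F_0]$ are non-singular. Our aim is to find out what happens as these matrices degenerate. To describe the answer, suppose that their diagonal entries are at least $1$ and their eigenvalues are at least $\lambda^2\in[0,1]$. Suppose also that $\E[\|X_i\|_\infty^3\mid\F_0]$ is at most a fixed, sufficiently large constant, and that $\E[\|Q_i-\Sigma_i\|_\infty\mid\F_0]\le\beta\le1$. Up to powers of $L$, the main theorem of \cite{KS} gives $\lambda^{-1}n^{-1/4}+\lambda^{-2}\beta\ln n$. Again up to powers of $L$, Theorem \ref{thm:upper} replaces this by
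\begin{equation}\label{eq:intro}
\min\Bigl\{n^{-1/6}+\beta^{1/2},\ \ n^{-1/4}+\frac{n^{-1/3}}{\lambda}+\frac{\beta}{\lambda}\ln\Bigl(e+\frac{\lambda^2}{\beta}\Bigr)\Bigr\}.
\end{equation}
Theorem \ref{thm:lower} shows that \eqref{eq:intro} is the exact worst-case order in every fixed dimension $d\ge2$. In particular, when $\beta=0$, the rate $n^{-1/4}$ persists as long as $\lambda\ge n^{-1/12}$, and the rate $n^{-1/6}$ needs no condition on the eigenvalues. We also obtain a bound in which non-degeneracy is required only of pairs of coordinates.

For $d=1$, constant conditional variances and bounded third moments, the rate $n^{-1/4}$ is due to Grams \cite{Grams}. Bolthausen \cite{Bolt} proved that it is sharp.

In high dimensions, the theory for independent summands goes back to Chernozhukov, Chetverikov and Kato \cite{CCK13,CCK17}. Rates close to $n^{-1/2}$ were obtained under eigenvalue conditions in \cite{FK,KR,CCK23}, among others, and for bounded summands with arbitrary covariance in \cite{CCKKa}. Chernozhukov, Chetverikov, Kato and Koike \cite{CCKKb} study independent summands under a pairwise correlation gap. With averaged third moments and a fixed two-sided gap, they improve the unrestricted rate $n^{-1/6}$ to $n^{-1/4}$.

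For martingales, Wu, Le, Kuchibhotla and Rinaldo \cite{WLKR} extended the bound $L^2\lambda^{-1}n^{-1/4}$ to random matrices $Q_i\succeq\lambda^2I_d$ with a deterministic sum; see also \cite{RSUN}. Su and Sun \cite{SS} found optimal rates over rectangles for arbitrary covariance under several tail conditions. In the setting of \eqref{eq:intro}, their bound is $L^{7/8}n^{-1/8}+L\beta^{1/3}$. It reaches the rate $n^{-1/6}$ if the average of the moments $\E[\|X_i\|_\infty^3\mid\F_{i-1}]$ is almost surely bounded. Their classes constrain only averages over $i$. They are therefore larger than ours, and their lower bounds do not apply here.

As in \cite{Bolt,KR,KS,WLKR}, we use Lindeberg's replacement and let the Gaussian summands smooth the test function. As in \cite{CCK17,CCK23}, we combine derivative estimates with anti-concentration. The new ingredient is a test function with two scales. It changes steeply across a face of the orthant, but it is rounded on a coarser scale where two faces meet. Near-singularity of the covariance matters only at such meeting points, and their neighborhood has small probability.

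\section{Preliminary Results}

The letters $C$ and $c$ denote positive universal constants that may change between occurrences. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\one$ for the vector of ones, and $\one_I$ for the indicator vector of $I\subset\{1,\dots,d\}$. The average over all $2^d$ such sets $I$ is denoted by $\E_I$. For $Z\sim N(0,R)$, let $F_R(r)=\PP(Z\le r)$ and $P_Ru(x)=\E u(x+Z)$. Finally,
\[
|\nabla^mu|=\sum_{j_1,\dots,j_m=1}^d|\partial_{j_1}\cdots\partial_{j_m}u|,\qquad |\nabla^0u|=|u|.
\]

We use one external estimate. By Lemma 2.3 of \cite{FK}, the functions $\Psi_I(x)=\prod_{j\in I}\Phi(x_j)$ satisfy
\begin{equation}\label{eq:FK}
|\nabla^m\Psi_I|\le CL^{m/2}\quad\text{on }\R^d,\qquad 0\le m\le4.
\end{equation}
Also, since $\phi(z)=\phi(z/2)e^{-3z^2/8}$,
\begin{equation}\label{eq:tail}
(1+|z|)^4\phi(z)\le Cd^{-1}\phi(z/2)\qquad\text{for }|z|>2\sqrt L.
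\end{equation}

Part (a) of the first lemma is Nazarov's inequality \cite{Naz}. Part (b) follows from his argument applied to faces of codimension two, as is also done in \cite{IG}.

\begin{lemma}\label{lem:gauss}
Let $R$ be positive definite with $R_{jj}\ge t>0$ for all $j$, and let $\lambda,\rho\in(0,1]$.
\begin{itemize}
\item[(a)] $\sum_j\partial_jF_R\le C\sqrt{L/t}$.
\item[(b)] If all $2\times2$ principal submatrices of $R$ are $\succeq\rho tI_2$, then $\sum_{j\ne k}\partial_j\partial_kF_R\le CL/(\rho t)$.
\item[(c)] If $R\succeq\lambda^2tI_d$, then $|\nabla^mF_R|\le C\lambda^{1-m}(L/t)^{m/2}$ for $m=2,3,4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_j^2=R_{jj}$, let $\bar R$ be the correlation matrix of $R$, and fix $r\in\R^d$. For an index set $J$ of size $m\in\{1,2\}$, put $\delta_J=\det\bar R_{JJ}$ and $q_J=(\prod_{j\in J}\partial_j)F_{\bar R}(r)$. Thus $q_J$ is the integral of the $N(0,\bar R)$ density over the face $\{x:x_J=r_J,\ x_{J^c}<r_{J^c}\}$. Let $O_J$ consist of the points $x+\bar R\alpha$ with $x$ in this face, $\alpha_J>0$ and $\alpha_{J^c}=0$.

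The sets $O_J$ are disjoint. Indeed, two representations $x+\bar R\alpha=x'+\bar R\alpha'$ give
\[
(\alpha-\alpha')^\top\bar R(\alpha-\alpha')=\alpha^\top(x'-r)+\alpha'^\top(x-r)\le0,
\]
so that $\alpha=\alpha'$. The map $(x_{J^c},\alpha_J)\mapsto x+\bar R\alpha$ has Jacobian $\delta_J$. Hence the $N(0,\bar R)$ measure of $O_J$ equals
\[
\delta_Jq_J\int_{(0,\infty)^m}\exp\bigl(-\alpha^\top r_J-\tfrac12\alpha^\top\bar R_{JJ}\alpha\bigr)\,d\alpha .
\]
If $\max_{j\in J}r_j\le2\sqrt L$, the integral is at least $cL^{-m/2}$. Otherwise, bounding $q_J$ by the marginal density at $r_J$ gives $\delta_Jq_J\le e^{-2L}\le d^{-2}$. Consequently,
\[
\sum_{|J|=m}\delta_Jq_J\le CL^{m/2}.
\]
Passing from $F_{\bar R}$ to $F_R$ divides $q_J$ by $\prod_{j\in J}\sigma_j$. This proves (a). For $J=\{j,k\}$, the conditional variances $\sigma_j^2\delta_J$ and $\sigma_k^2\delta_J$ are at least $\rho t$. So $\sigma_j\sigma_k\delta_J\ge\rho t$, which proves (b).

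For (c), put $\nu^2=\lambda^2t/2$ and $\Psi=\Psi_{\{1,\dots,d\}}$. Then $F_R(x)=\E\Psi((x-Z')/\nu)$, where $Z'\sim N(0,R-\nu^2I_d)$ has variances at least $t/2$. Given $(j_1,\dots,j_m)$, a uniformly chosen set $I$ satisfies $I\cap\{j_1,\dots,j_m\}=\{j_1\}$ with probability at least $2^{-m}$. Therefore
\[
|\nabla^m\Psi|\le C\,\E_I\sum_{l=1}^m|\nabla^{m-l}\Psi_{I^c}|\sum_{j\in I}|\partial_j^l\Psi_I|.
\]
By \eqref{eq:tail}, $|\Phi^{(l)}(z)|\le CL^{(l-1)/2}\phi(z)+Cd^{-1}\phi(z/2)$. Together with \eqref{eq:FK}, this yields
\[
|\nabla^m\Psi|(z)\le CL^{(m-1)/2}\Bigl(\E_I\sum_{j\in I}\partial_j\Psi_I(z)+\frac1d\sum_{j=1}^d\phi(z_j/2)\Bigr).
\]
Set $z=(x-Z')/\nu$ and take expectations. The first term in parentheses contributes at most $C\nu\sqrt{L/t}$, by (a) applied to $R_{II}$. The second contributes at most $C\nu/\sqrt t$, because each $Z_j'$ has density at most $t^{-1/2}$. Multiplying by $\nu^{-m}$ proves (c).
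\end{proof}

For $t>0$ and $\theta\in[0,1]$, let $\mathcal M(t,\theta)$ be the set of covariance matrices $R$ with diagonal entries at least $t$ such that either $R\succeq\theta^2tI_d$, or all $2\times2$ principal submatrices of $R$ are $\succeq\theta tI_2$. When $\theta=0$, only the diagonal is restricted. Define
\[
p(a,t)=\min\Bigl\{a\sqrt{L/t},\ \frac{a^2L}{\theta t}\Bigr\},\qquad a>0,
\]
where the second entry is infinite if $\theta=0$.

Let $\mathcal C_I(a)$ be the set of $x\in\R^d$ for which both $\max_{j\in I}x_j$ and $\max_{j\notin I}x_j$ lie in $(0,a]$. Its indicator is
\begin{equation}\label{eq:four}
1\{x\le a\one\}-1\{x\le a\one_I\}-1\{x\le a\one_{I^c}\}+1\{x\le0\}.
\end{equation}
Integrating the bounds of Lemma \ref{lem:gauss} shows that, for $R\in\mathcal M(t,\theta)$, $Z\sim N(0,R)$ and $r\in\R^d$,
\begin{equation}\label{eq:anti}
F_R(r+a\one)-F_R(r)\le Ca\sqrt{L/t},\qquad \PP(Z-r\in\mathcal C_I(a))\le Cp(a,t).
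\end{equation}
Singular $R$ are covered by passing to the limit from $R+k^{-1}I_d$, since $F_R$ is continuous.

We now construct the test functions. Fix a smooth non-increasing function $\zeta$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For two scales $0<\epsilon\le s$, put
\[
g(z)=\zeta(z/\epsilon),\qquad \chi(z)=\zeta(z/s)\bigl[1-e^{z/s}\zeta(-L-z/s)\bigr],\qquad h=g-\chi.
\]
Then $0\le\chi\le g\le1$. Both $\chi$ and $g$ equal $1$ on $(-\infty,-sL]$ and $0$ on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:chi}
\begin{gathered}
\chi(z)\le\exp(d^{-1}-e^{z/s}),\qquad |\chi^{(l)}(z)|\le Cs^{-l}e^{z/s}\quad(1\le l\le4),\\
|h^{(l)}(z)|\le C\epsilon^{-l}e^{z/s}\quad(0\le l\le4).
\end{gathered}
\end{equation}
For the first inequality, note that $\chi(z)\le1-e^{z/s}$ when $s(1-L)\le z\le0$, while $e^{z/s}\le1/d$ when $z\le s(1-L)$. The others follow because $e^{z/s}\ge1/e$ on $[-s,0]$. Define
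\[
\Pi(x)=\prod_{k=1}^d\chi(x_k),\qquad \Pi_j(x)=\prod_{k\ne j}\chi(x_k),\qquad f(x)=\Pi(x)+\sum_{j=1}^dh(x_j)\Pi_j(x).
\]
The product $\Pi$ plays the role of the exponential smoothings in \cite{CCK13,CCKKb}. The function $f$ is the expansion of $\prod_j(\chi(x_j)+h(x_j))$ to first order in $h$. The next lemma shows that the coarse scale $s$ enters the smoothing error only through $p$.

\begin{lemma}\label{lem:smooth}
Let $T\sim N(0,V)$ with $V\in\mathcal M(1,\theta)$. For arbitrary random vectors $S$ and $H$ in $\R^d$, put
\[
D=\max_{u\in\{\Pi,f\}}\ \sup_{r\in\R^d}|\E u(S-r)-\E u(H-r)|.
\]
Then
\[
\dK(S,T)\le C\bigl[D+\dK(H,T)+\epsilon\sqrt L+p(sL,1)\bigr].
\]
\end{lemma}

\begin{proof}
Write $w=sL$, $G(x)=\prod_jg(x_j)$, and
\[
\Delta_I(x)=\prod_{j\in I}\chi(x_j-w)-\prod_{j\in I}\chi(x_j+w).
\]
The function $\Delta_I$ takes values in $[0,1]$. It equals $1$ if $\max_{j\in I}x_j\in(-w,0]$, and it vanishes unless $\max_{j\in I}x_j\in(-2w,w]$.

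Expanding the product $G$ shows that $0\le G-f\le1$. It also shows that $G-f$ vanishes unless $x\le0$ and at least two coordinates exceed $-w$. Half of all sets $I$ separate two given coordinates, so
\[
0\le G-f\le2\,\E_I[\Delta_I\Delta_{I^c}].
\]
By \eqref{eq:four} and \eqref{eq:anti} with $a=3w$,
\[
\E(\Delta_I\Delta_{I^c})(H-r)\le Cp(w,1)+4\dK(H,T).
\]
Since $\Delta_I\Delta_{I^c}$ is a signed sum of four translates of $\Pi$, the same bound holds for $S$ after adding $4D$. It follows that
\[
\sup_r|\E G(S-r)-\E G(H-r)|\le C[D+\dK(H,T)+p(w,1)].
\]
To finish, use $1\{x\le-\epsilon\one\}\le G(x)\le1\{x\le0\}$ and the first inequality in \eqref{eq:anti}.
\end{proof}

The last lemma of this section is the key estimate. Its first term does not depend on $\theta$.

\begin{lemma}\label{lem:deriv}
Let $u\in\{\Pi,f\}$ and $m\in\{2,3,4\}$. Then $|\nabla^mu|\le C\epsilon^{-m}$. If $R\in\mathcal M(t,\theta)$ and $\max_jR_{jj}\le K^2t$, then
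\[
|\nabla^mP_Ru|\le CK^mM_m(t),\qquad M_m(t)=\min\bigl\{\epsilon^{-1},\sqrt{L/t}\bigr\}^m+s^{-m}p(s,t).
\]
\end{lemma}

\begin{proof}
Define the functions $y_j=e^{x_j/s}$, $\mu=\sum_jy_j$ and $\Gamma=e^{-\mu/2}$. On $\{x\le0\}$, by \eqref{eq:chi}, the product of $\chi(x_k)$ over all but at most five indices is at most $e^{6-\mu}$. Grouping derivatives by their sets of distinct indices gives $|\nabla^l\Pi_j|\le Cs^{-l}e^{-\mu}\sum_{q=1}^l(\mu-y_j)^q$. Hence, on $\{x\le0\}$,
\begin{equation}\label{eq:Pij}
\Pi_j\le C\Gamma,\qquad |\nabla^l\Pi_j|\le Cs^{-l}\min\{1,\mu-y_j\}\Gamma\quad(1\le l\le4).
\end{equation}
Outside this set $u$ vanishes. Since $\partial_j\Pi=\chi'(x_j)\Pi_j$, Leibniz's rule gives $|\nabla^mu|\le C\epsilon^{-m}\mu\Gamma\le C\epsilon^{-m}$. The same bound holds for $P_Ru$. It remains to show that
\begin{equation}\label{eq:goal}
|\nabla^mP_Ru|\le CK^m\bigl[(L/t)^{m/2}+s^{-m}p(s,t)\bigr].
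\end{equation}

Let $U$ have independent coordinates with $\PP(U_j\ge z)=\exp(-e^{z/s}/2)$. Then $P_R\Gamma(x)=\E F_R(U-x)$. Also,
\[
\mu\Gamma=-2s\sum_j\partial_j\Gamma,\qquad \sum_jy_j(\mu-y_j)\Gamma=4s^2\sum_{j\ne k}\partial_j\partial_k\Gamma.
\]
Lemma \ref{lem:gauss} and the bound $\mu\Gamma\le1$ therefore imply
\begin{equation}\label{eq:mass}
P_R(\mu\Gamma)\le C\min\bigl\{1,s\sqrt{L/t}\bigr\},\qquad
P_R\Bigl(\sum_jy_j\min\{1,\mu-y_j\}\Gamma\Bigr)\le Cp(s,t).
\end{equation}
The integrands are bounded and continuous, so these estimates extend to singular $R$.

Next, take a Borel function $\psi$ with $|\psi(z)|\le Ce^{z/s}1\{z\le0\}$, and set
\[
u_j(x)=\E[\psi(x_j+Z_j)\Pi_j(x+Z)],\qquad Z\sim N(0,R).
\]
Write $\sigma_j^2=R_{jj}$ and $\xi_j=Z_j/\sigma_j$. For fixed $j$, decompose $Z=Z_jb+Z'$, where $b_k=R_{kj}/R_{jj}$ and $Z'$ is independent of $Z_j$. Then $\|b\|_\infty\le K$ and
\[
u_j(x)=\int\psi(z)\,\frac1{\sigma_j}\phi\Bigl(\frac{z-x_j}{\sigma_j}\Bigr)\,\E\Pi_j\bigl(x-x_jb+zb+Z'\bigr)\,dz .
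\]
When this formula is differentiated in $x$, no derivative falls on $\psi$. The matrix of the map $x\mapsto x-x_jb$ has absolute row sums at most $1+K$. Thus, for $1\le q\le4$,
\[
|\nabla^qu_j|(x)\le CK^q\sum_{l=0}^q\E\Bigl[|\psi(x_j+Z_j)|\Bigl(\frac{1+|\xi_j|}{\sqrt t}\Bigr)^{q-l}|\nabla^l\Pi_j|(x+Z)\Bigr].
\]
The integrand vanishes unless $x+Z\le0$. Apply \eqref{eq:Pij}, the inequality $a^{q-l}s^{-l}\le a^q+s^{-q}$ for the terms with $l\ge1$, and then \eqref{eq:mass}. We obtain
\[
\sum_j|\nabla^qu_j|\le CK^q\bigl[t^{-q/2}N_q+s^{-q}p(s,t)\bigr],\qquad
N_q=\sum_j\E\bigl[(1+|\xi_j|)^qy_j\Gamma\,1\{y_j\le1\}\bigr],
\]
where $y_j$ and $\Gamma$ are evaluated at $x+Z$.

The events $\{|\xi_j|\le2\sqrt L\}$ contribute at most $CL^{q/2}P_R(\mu\Gamma)$ to $N_q$. As a function of $\xi_j$, the factor $y_j1\{y_j\le1\}$ is at most $1$ and has Lebesgue integral $s/\sigma_j$. So, by \eqref{eq:tail}, each complementary event contributes at most $Cd^{-1}\min\{1,s/\sqrt t\}$. Altogether,
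\begin{equation}\label{eq:uj}
\sum_j|\nabla^qu_j|\le CK^q\Bigl[(L/t)^{q/2}\min\bigl\{1,s\sqrt{L/t}\bigr\}+s^{-q}p(s,t)\Bigr].
\end{equation}
For $\psi=s\chi'$ we have $u_j=s\,\partial_jP_R\Pi$, and \eqref{eq:uj} with $q=m-1$ proves \eqref{eq:goal} for $\Pi$. For $\psi=h$ we have $\sum_ju_j=P_R(f-\Pi)$, and \eqref{eq:uj} with $q=m$ then proves \eqref{eq:goal} for $f$.
\end{proof}

\section{Main Results}

Let $\Sigma_i$, $1\le i\le n$, be $\F_{i-1}$-measurable positive semidefinite matrices whose sum $V$ is $\F_0$-measurable, and let $T$ be $N(0,V)$ given $\F_0$. The choice $\Sigma_i=\E[X_iX_i^\top\mid\F_0]$ is that of \cite{KS}. If $\sum_iQ_i$ is $\F_0$-measurable, as in \cite{WLKR}, one may instead take $\Sigma_i=Q_i$.

Let $\sigma>0$, $K\ge1$, $\kappa\ge n^{-1/2}$ and $\beta\ge0$ be finite $\F_0$-measurable random variables such that, a.s.\ for all $i$ and $j$,
\begin{equation}\label{eq:A}
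\begin{gathered}
\sigma^2\le[\Sigma_i]_{jj}\le K^2\sigma^2,\qquad
\E[\|X_i\|_\infty^3\mid\F_0]\le\kappa\sqrt n\,\sigma^3,\\
\E[\|Q_i-\Sigma_i\|_\infty\mid\F_0]\le\beta\sigma^2 .
\end{gathered}
\end{equation}
If the third moments are at most $\gamma\sigma^3$ with $\gamma\ge1$, we can take $\kappa=\gamma n^{-1/2}$. For the first choice of $\Sigma_i$, Jensen's inequality then allows $K=\gamma^{1/3}$.

It is enough to prove upper bounds when $\F_0$ is trivial. To see this, pass to a regular conditional distribution of $(X_i,Q_i,\Sigma_i)_{i\le n}$ given $\F_0$. At time $i$, use the $\sigma$-field generated by $X_k$ for $k\le i$ and by $(Q_k,\Sigma_k)$ for $k\le\min\{i+1,n\}$. The hypotheses can be tested on countably many events. They therefore hold under almost every such distribution, with $V$ and all parameters constant. By rescaling, we may also assume that $n\sigma^2=1$.

With these conventions, let $\eta\sim N(0,I_d)$ be independent of $\F_n$. For $0\le i\le n$, set
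\[
t_i=1-\frac in,\qquad S_i=\sum_{k\le i}X_k,\qquad R_i=\sum_{k>i}\Sigma_k,\qquad H_i=S_i+R_i^{1/2}\eta .
\]
Then $H_n=S$, and $H_0$ has the law of $T$.

\begin{lemma}\label{lem:swap}
Assume \eqref{eq:A} with $\F_0$ trivial and $n\sigma^2=1$. Let $1\le i\le n$, and let $u$ be a bounded Borel function. Suppose that, a.s., $P_{R_i}u$ is smooth and $|\nabla^mP_{R_i}u|\le J_m$ for constants $J_2,J_3,J_4$. Then
\[
|\E u(H_i)-\E u(H_{i-1})|\le\frac1n\Bigl(\beta J_2+\kappa J_3+\frac{K^4}{n}J_4\Bigr).
\]
\end{lemma}

\begin{proof}
The matrix $R_i=V-\sum_{k\le i}\Sigma_k$ is $\F_{i-1}$-measurable, and hence so is the function $v=P_{R_i}u$. The two expectations are $\E v(S_{i-1}+X_i)$ and $\E P_{\Sigma_i}v(S_{i-1})$. At $x=S_{i-1}$, Taylor's formula and the martingale property give
\[
\bigl|\E[v(x+X_i)\mid\F_{i-1}]-v(x)-\tfrac12\operatorname{tr}(Q_i\nabla^2v(x))\bigr|\le\tfrac16J_3\E[\|X_i\|_\infty^3\mid\F_{i-1}].
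\]
By the heat equation, the second derivative of $a\mapsto P_{a\Sigma_i}v(x)$ is at most $\frac14\|\Sigma_i\|_\infty^2J_4$ in absolute value. Hence
\[
\bigl|P_{\Sigma_i}v(x)-v(x)-\tfrac12\operatorname{tr}(\Sigma_i\nabla^2v(x))\bigr|\le\tfrac18\|\Sigma_i\|_\infty^2J_4.
\]
Subtract, take expectations, and use $\E\|X_i\|_\infty^3\le\kappa/n$, $\E\|Q_i-\Sigma_i\|_\infty\le\beta/n$ and $\|\Sigma_i\|_\infty\le K^2/n$.
\end{proof}

Below, terms containing the factor $\beta$ are read as zero when $\beta=0$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A}, and let $\lambda,\rho\in(0,1]$ be $\F_0$-measurable. The following bounds hold a.s.\ with a universal constant $C$.
\begin{itemize}
\item[(a)] Without further assumptions,
\[
\dK(S,T\mid\F_0)\le CK^8\bigl[L^{7/6}\kappa^{1/3}+L\beta^{1/2}\bigr].
\]
\item[(b)] If $\Sigma_i\succeq\lambda^2\sigma^2I_d$ for all $i$, then
\[
\dK(S,T\mid\F_0)\le CK^8\Bigl[L^{3/4}\kappa^{1/2}+\frac{L^{5/3}\kappa^{2/3}}{\lambda}+\frac{L\beta}{\lambda}\ln\Bigl(e+\frac{L\lambda^2}{\beta}\Bigr)\Bigr].
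\]
\item[(c)] If every $2\times2$ principal submatrix of every $\Sigma_i$ is $\succeq\rho\sigma^2I_2$, then
\[
\dK(S,T\mid\F_0)\le CK^8\Bigl[L^{3/4}\kappa^{1/2}+\frac{L^{5/3}[\kappa\ln(en)]^{2/3}}{\rho}+\frac{L\beta\ln(en)}{\rho}\Bigr].
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\F_0$ trivial and $n\sigma^2=1$. Let $\theta=0$, $\lambda$ and $\rho$ in parts (a), (b) and (c), respectively. For $i<n$, we have $R_i\in\mathcal M(t_i,\theta)$ and $\max_j[R_i]_{jj}\le K^2t_i$. We may assume that $\kappa L^{3/2}\le1$ and $\beta\le1$, since otherwise all three bounds are trivial. In particular,
\begin{equation}\label{eq:scales}
(\kappa/L^2)^{1/3}\ge\kappa^{7/9}\ge n^{-1/2},\qquad L^{1/4}\kappa^{1/2}\ge n^{-1/2}.
\end{equation}

Let $n^{-1/2}\le\epsilon\le s$ and $0<\tau\le1$. Let $k$ be the largest index with $t_k\ge\tau$. We apply Lemma \ref{lem:smooth} with $H=H_k$, and we bound $D$ by applying Lemmas \ref{lem:deriv} and \ref{lem:swap} to the steps $i>k$.

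Since $M_4(t)\le M_3(t)/\epsilon\le n\kappa M_3(t)$, a step with $k<i<n$ contributes at most
\[
CK^8n^{-1}[\beta M_2(t_i)+\kappa M_3(t_i)].
\]
The step $i=n$, with $J_m=C\epsilon^{-m}$, contributes at most $CK^4(\beta+\kappa/\epsilon)$. The functions $M_m$ are non-increasing, so $n^{-1}\sum_{k<i<n}M_m(t_i)\le\int_0^\tau M_m(t)\,dt$. Furthermore,
\[
\int_0^1\min\{\epsilon^{-2},L/t\}\,dt\le CL\ln(e+1/\epsilon),\qquad
\int_0^1\min\{\epsilon^{-3},(L/t)^{3/2}\}\,dt\le\frac{3L}\epsilon .
\]
Combining these estimates gives
\begin{equation}\label{eq:master}
\begin{aligned}
\dK(S,T)\le CK^8\Bigl[&\epsilon\sqrt L+\frac{\kappa L}{\epsilon}+\beta L\ln\Bigl(e+\frac1\epsilon\Bigr)+p(sL,1)\\
&+\Bigl(\frac\kappa{s^3}+\frac\beta{s^2}\Bigr)\int_0^\tau p(s,t)\,dt\Bigr]+C\dK(H_k,T).
\end{aligned}
\end{equation}
The last term vanishes if $\tau=1$. All choices of $\epsilon$ and $s$ below are admissible by \eqref{eq:scales}.

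\smallskip
(a) Choose $\tau=1$ and $\epsilon=s=(\kappa/L)^{1/3}+(\beta/L)^{1/2}$. The claimed bound is $CK^8sL^{3/2}$, so we may assume that $sL^{3/2}\le1$. We have $\kappa\le s^3L$, $\beta\le s^2L$ and $\int_0^1p(s,t)\,dt\le2s\sqrt L$. Thus the bracket in \eqref{eq:master} is at most
\[
CsL^{3/2}\bigl[1+s\sqrt L\ln(e+1/s)\bigr]\le CsL^{3/2},
\]
where we used $s\sqrt L\le s^{2/3}$ and $s\le1$.

\smallskip
(b) Choose
\[
s=(\kappa/L^2)^{1/3}+\beta^{1/2}/L,\qquad \epsilon=\min\{s,\ L^{1/4}\kappa^{1/2}+\beta\},\qquad \tau=\min\{1,s^2L/\lambda^2\}.
\]
Then $\kappa L/s\le L^{5/3}\kappa^{2/3}$ and $\int_0^\tau p(s,t)\,dt\le2s\sqrt{L\tau}\le2s^2L/\lambda$. Also $p(sL,1)\le s^2L^3/\lambda$. So the last two terms in the bracket of \eqref{eq:master} are at most $C\lambda^{-1}(L^{5/3}\kappa^{2/3}+L\beta)$. The first two satisfy
\[
\epsilon\sqrt L+\kappa L/\epsilon\le2L^{3/4}\kappa^{1/2}+\beta\sqrt L+L^{5/3}\kappa^{2/3}.
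\]
For the third, if $\beta>0$ then $1/\epsilon\le L/\beta$, and hence
\[
\ln(e+1/\epsilon)\le\ln(e+L\lambda^2/\beta)+2\ln(1/\lambda)\le3\lambda^{-1}\ln(e+L\lambda^2/\beta).
\]

It remains to bound $\dK(H_k,T)$ when $\tau=s^2L/\lambda^2<1$. For $1\le i\le k$, apply Lemma \ref{lem:swap} to $u(x)=1\{x\le r\}$. By Lemma \ref{lem:gauss}(c), we can take $J_m=C\lambda^{1-m}(L/t_i)^{m/2}$. As $t_i\ge\tau$, we have $J_4\le J_3/s\le n\kappa J_3$. Summing over $i$ and using $\tau\ge1/n$, we get
\[
\dK(H_k,T)\le CK^4\Bigl[\frac{\kappa L^{3/2}}{\lambda^2\sqrt\tau}+\frac{\beta L}{\lambda}\ln\frac e\tau\Bigr]
\le\frac{CK^4}{\lambda}\Bigl[\frac{\kappa L}{s}+\beta L\ln\Bigl(e+\frac{L\lambda^2}\beta\Bigr)\Bigr].
\]

\smallskip
(c) Put $\ell=\ln(en)$, and choose $\tau=1$, $s=(\kappa\ell/L^2)^{1/3}$ and $\epsilon=\min\{s,L^{1/4}\kappa^{1/2}\}$. Splitting the integral at $\min\{1,s^2L/\rho^2\}\ge1/n$ gives $\int_0^1p(s,t)\,dt\le Cs^2L\ell/\rho$. Also $\ln(e+1/\epsilon)\le C\ell$. The bracket in \eqref{eq:master} is therefore at most
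\[
CL^{3/4}\kappa^{1/2}+C\rho^{-1}\bigl(s^2L^3+\kappa L\ell/s+\beta L\ell\bigr).
\]
Finally, $s^2L^3=\kappa L\ell/s=L^{5/3}(\kappa\ell)^{2/3}$.
\end{proof}

We turn to lower bounds. Call a martingale difference sequence \emph{$(\kappa,\beta)$-admissible} if $\F_0$ is trivial and \eqref{eq:A} holds for $\Sigma_i=\E X_iX_i^\top$, $\sigma^2=1/n$ and $K=2$, with $C_0\kappa$ in place of $\kappa$. Here $C_0$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $n^{-1/2}\le\kappa\le1$. The following hold with a universal constant $c>0$.
\begin{itemize}
\item[(a)] For all $d\ge2$, $\beta\in[0,1]$ and $\lambda\in(0,1]$, there is a $(\kappa,\beta)$-admissible sequence with $\Sigma_i\succeq\lambda^2\sigma^2I_d$ for all $i$ and
\[
\dK(S,T)\ge c\min\Bigl\{\kappa^{1/3}+\beta^{1/2},\ \ \kappa^{1/2}+\frac{\kappa^{2/3}}\lambda+\frac\beta\lambda\ln\Bigl(e+\frac{\lambda^2}\beta\Bigr)\Bigr\}.
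\]
\item[(b)] If $\kappa^{1/3}\le\rho\le1/16$, there is a $(\kappa,0)$-admissible i.i.d.\ sequence, in some dimension $d\le\rho^{-1/2}$, that satisfies the condition of Theorem \ref{thm:upper}(c) and has $\dK(S,T)\ge c\kappa^{2/3}/\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) It suffices to treat $d=2$, since further coordinates can be filled with independent signs $\pm n^{-1/2}$. An example for one value of $\lambda$ serves for all smaller values. At $\lambda=\max\{\kappa^{1/3},\beta^{1/2}\}$, the second entry of the minimum is at least half of the first. We may thus assume that $\lambda\ge\max\{\kappa^{1/3},\beta^{1/2}\}$, and attain each of the three terms of the second entry separately.

We use scalar martingale differences $a_i,b_i$ with partial sums $A_i,B_i$. The variable $a_i$ is always $N(0,1/n)$, independent of the past and of $b_i$. If $1/2\le n\E b_i^2\le1$, then
\begin{equation}\label{eq:pair}
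X_i=(a_i-\lambda b_i,\ -a_i-\lambda b_i)^\top
\end{equation}
has variances in $[1/n,2/n]$ and covariance matrix $\succeq\lambda^2I_2/n$.

The first two examples adapt Bolthausen's \cite{Bolt} use of skewed final steps on a rare event. Let $t=m/n\le1/2$ for an integer $m\ge1$, and let $k=n-m$. Every number in $[1/n,1]$ is within a factor $4$ of such a $t$. Let $b_1,\dots,b_k$ be i.i.d.\ $N(0,1/n)$, and let $E\in\F_k$ be an event on which $\sqrt t\le B_k\le2\sqrt t$. Off $E$, the remaining $b_i$ are again i.i.d.\ $N(0,1/n)$. On $E$, they are conditionally i.i.d.\ and centered, with the two values $-B_k/m$ and $t/B_k$. All conditional variances equal $1/n$, and
\begin{equation}\label{eq:bolt}
\begin{gathered}
\E|b_i|^3\le Cn^{-3/2}+2\sqrt t\,\PP(E)/n,\\
\PP(B_n=0\mid\F_k)\ge\bigl(1+B_k^2/(tm)\bigr)^{-m}\ge e^{-4}\quad\text{on }E.
\end{gathered}
\end{equation}

\emph{First term.} Take $t$ within a factor $4$ of $\kappa$, let $E=\{\sqrt t\le B_k\le2\sqrt t\}$, and set $X_i=(a_i,b_i)^\top$. Since $c\sqrt t\le\PP(E)\le C\sqrt t$, the sequence is admissible by \eqref{eq:bolt}. The second coordinate of $S$ has an atom of mass at least $c\sqrt t$. Hence $\dK(S,T)\ge c\kappa^{1/2}$.

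\emph{Second term.} Take $t$ within a factor $4$ of $\kappa^{2/3}/\lambda^2$, let $E=\{A_k,B_k\in[\sqrt t,2\sqrt t]\}$, and use \eqref{eq:pair}. Now $ct\le\PP(E)\le Ct$, and admissibility follows from $\lambda^3t^{3/2}\le C\kappa$. There is a universal $c_1\in(0,1]$ such that, for $0<z\le\sqrt t$,
\[
\PP(S\in(-z,z]^2)\ge\PP(B_n=0,\ |A_n|<z)\ge c_1z\sqrt t .
\]
The density of $T$ is at most $1/(4\pi\lambda)$, so $\PP(T\in(-z,z]^2)\le z^2/\lambda$. The choice $z=c_1\lambda\sqrt t/2$ gives $4\dK(S,T)\ge c_1^2\lambda t/4\ge c\kappa^{2/3}/\lambda$.

\emph{Third term.} Put $\delta=c_0\beta/\lambda^2\le c_0$, where $c_0\le1/4$ is a small universal constant. If $\delta<1/n$, the third term is at most $C\beta^{1/2}\le C\kappa^{1/2}$, and the first example suffices. So assume $\delta\ge1/n$. Let $b_i^0$ be i.i.d.\ $N(0,1/n)$, with partial sums $B_i^0$. Define recursively
\begin{gather*}
E_i=\bigl\{|A_{i-1}|\le\sqrt{t_{i-1}},\ \ -4\sqrt{t_{i-1}}\le B_{i-1}\le-\sqrt{t_{i-1}}\bigr\},\\
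\alpha_i=\min\{1/2,\ \delta/\PP(E_i)\},\qquad b_i=(1-\alpha_i1_{E_i})^{1/2}b_i^0,
\end{gather*}
with $\delta/0=\infty$, and use \eqref{eq:pair}. The sequence is admissible because $\E\|Q_i-\Sigma_i\|_\infty\le2\lambda^2\delta/n$.

We have $\E(B_i-B_i^0)^2\le\delta$. If $t=t_{i-1}\in[\delta^{1/3},1/2]$ and $c_0$ is small, Chebyshev's inequality gives
\[
\PP(E_i)\ge\PP\bigl(|A_{i-1}|\le\sqrt t,\ -3\sqrt t\le B_{i-1}^0\le-2\sqrt t\bigr)-\delta/t\ge ct-\delta/t\ge2\delta.
\]
Thus $\alpha_i\PP(E_i)=\delta$ for these $i$.

Note that $\{S\le0\}=\{|A_n|\le\lambda B_n\}$, and define
\[
U(x,y;t,v)=\int\frac1{\sqrt t}\phi\Bigl(\frac{z-x}{\sqrt t}\Bigr)\Phi\Bigl(\frac{y-|z|/\lambda}{\sqrt v}\Bigr)dz.
\]
Suppose that $|x|\le\sqrt t$, $-4\sqrt t\le y\le-\sqrt t$ and $t/2\le v\le t$. The $v$-derivative of the integrand is then positive for all $z$, and it is at least $ct^{-3/2}$ for $|z|\le\lambda\sqrt t$. So $\partial_vU\ge c\lambda/t$.

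Put $U_i=U(A_i,B_i;t_i,t_i)$ for $i<n$, and $U_n=1\{S\le0\}$. Then
\[
\E[U_i\mid\F_{i-1}]=U(A_{i-1},B_{i-1};t_{i-1},t_{i-1}-\alpha_i1_{E_i}/n).
\]
Telescoping gives
\[
U_0-\PP(S\le0)\ge c\lambda\sum_{i=1}^n\frac{\alpha_i\PP(E_i)}{nt_{i-1}}\ge c\lambda\delta\Bigl(\frac13\ln\frac1\delta-\ln4\Bigr).
\]
On the other hand, $U_0=\pi^{-1}\arctan\lambda$ and $\PP(T\le0)=\pi^{-1}\arctan(\lambda\sqrt v)$, where $v=\E B_n^2\in[1-\delta,1]$. These two numbers differ by at most $\lambda\delta$. For small $c_0$, we conclude that
\[
\dK(S,T)\ge c\lambda\delta\ln(1/\delta)\ge c\,\frac\beta\lambda\ln\Bigl(e+\frac{\lambda^2}\beta\Bigr).
\]

\smallskip
(b) Let $N=\lfloor(16\rho)^{-1/2}\rfloor$ and $d=2N+1$. Take all of $a_i,b_i,w_i$ independent, with $a_i,b_i\sim N(0,1/n)$. Let $w_i$ be centered with the two values $c_2\kappa^{1/3}/n$ and $-\kappa^{1/3}/c_2$, where $c_2\le1$ is a small universal constant. Then $\E w_i^2=\kappa^{2/3}/n$ and $\E|w_i|^3\le\kappa/(c_2n)$. Set
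\[
X_{ij}=a_i+\frac j{2N}b_i+1\{j\text{ odd}\}w_i,\qquad 0\le j\le2N.
\]
This sequence is admissible. The Gram matrix of two distinct vectors $(1,j/(2N))$ has determinant at least $1/(4N^2)$ and trace at most $4$. Its eigenvalues are therefore at least $1/(16N^2)\ge\rho$, as required.

Choose $r_{2l}=l^2/(2N^2)$ and $r_{2l+1}=(r_{2l}+r_{2l+2})/2$. Put $\ell_j(y)=r_j-jy/(2N)$ and $\ell_*(y)=\min_l\ell_{2l}(y)$. Since $\ell_{2l}(y)=[(y-l/N)^2-y^2]/2$,
\[
\ell_{2l+1}(y)-\ell_*(y)\ge\frac1{2N}\Bigl|y-\frac{2l+1}{2N}\Bigr|,
\]
with equality on $[l/N,(l+1)/N]$. Let $\Lambda(z)$ be the standard Gaussian measure of
\[
\bigcup_{l=0}^{N-1}\{(x,y):\ell_{2l+1}(y)-z<x\le\ell_*(y)\}.
\]
This set increases with $z$, is empty for $z\le0$, and has area at most $2N^2z^2$. For $0\le z\le1/(4N^2)$, it has exactly this area and lies in $[-1,1]^2$.

With $W=\sum_iw_i$, we have $\PP(S\le r)=\PP(A_n\le\ell_*(B_n))-\E\Lambda(W)$. The same formula holds for $T$, with $W'\sim N(0,\kappa^{2/3})$ in place of $W$. Since $W\le c_2\kappa^{1/3}$, we have $\E\Lambda(W)\le c_2^2N^2\kappa^{2/3}$. Since $\kappa^{1/3}\le1/(4N^2)$,
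\[
\E\Lambda(W')\ge(1-\Phi(1))\Lambda(\kappa^{1/3})\ge cN^2\kappa^{2/3},
\]
with $c$ independent of $c_2$. Choose $c_2$ small and use $N^2\ge1/(64\rho)$.
\end{proof}

\begin{remark*}
(1) Let $\kappa=n^{-1/2}$, $\beta=0$, and fix $d\ge2$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the largest value of $\dK(S,T)$ over admissible sequences with $\Sigma_i\succeq\lambda^2\sigma^2I_d$ has exact order
\[
\begin{cases}
n^{-1/4}, & n^{-1/12}\le\lambda\le1,\\
\lambda^{-1}n^{-1/3}, & n^{-1/6}\le\lambda\le n^{-1/12},\\
n^{-1/6}, & 0\le\lambda\le n^{-1/6}.
\end{cases}
\]
For growing $d$, the upper and lower bounds differ by a factor of at most $CL^{5/3}$.

\smallskip
\noindent(2) Suppose that $K$ is bounded, let $\kappa$, $\beta$ and $\lambda$ take their best values, and put $\Delta=L^{5/4}\kappa^{1/2}$. The first term of the bound in \cite{KS} is at least of order $\Delta/\lambda$. Theorem \ref{thm:upper}(b) replaces it by $L^{-1/2}\Delta+\Delta^{4/3}/\lambda$. The coefficient of the logarithm in the second term drops from $L\beta/\lambda^2$ to $L\beta/\lambda$.

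\smallskip
\noindent(3) Applying Theorem \ref{thm:upper}(a) to the vectors $(X_i,-X_i)$ extends it to all rectangles. Its term $L^{7/6}\kappa^{1/3}$ is the worst-case order for independent summands with averaged third moments; see \cite[Proposition 2.1]{SS}. Parts (b) and (c) are proved for lower orthants, the class used in \cite{KS}. We do not claim optimality for the powers of $L$ in these two parts, for the logarithms and the last term in (c), or for the power of $K$.
\end{remark*}

\begin{thebibliography}{99}

\bibitem{Bolt} E. Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

\bibitem{CCK13} V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

\bibitem{CCK17} V. Chernozhukov, D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

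\bibitem{CCKKa} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem{CCKKb} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623.

\bibitem{CCK23} V. Chernozhukov, D. Chetverikov and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33, 2374--2425.

\bibitem{FK} X. Fang and Y. Koike (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31, 1660--1686.

\bibitem{Grams} W. F. Grams (1972). \emph{Rates of convergence in the central limit theorem for dependent variables}. Ph.D. thesis, Florida State University.

\bibitem{IG} \emph{Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations} (2026). Preprint, arXiv:2612.24214.

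\bibitem{KS} D. Kojevnikov and K. Song (2022). A Berry--Esseen bound for vector-valued martingales. \emph{Statist. Probab. Lett.} 186, 109448.

\bibitem{KR} A. K. Kuchibhotla and A. Rinaldo (2020). High-dimensional CLT for sums of non-degenerate random vectors: $n^{-1/2}$-rate. arXiv:2009.13673.

\bibitem{Naz} F. Nazarov (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

\bibitem{RSUN} A. Rubtsov, S. Samsonov, V. Ulyanov and A. Naumov (2026). Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.

\bibitem{SS} Z.-Y. Su and X. Sun (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

\bibitem{WLKR} W. Wu, D. Le, A. K. Kuchibhotla and A. Rinaldo (2026). Berry--Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

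\end{thebibliography}

\end{document}
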